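# A Tight Lower Bound for Reverse Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Experience Replay (RER) with a target network is a provably convergent form of $Q$-learning on linear MDPs. Recent work has sought to extend its guarantee to larger learning rates and longer sequences. We determine how far this can go. Let $H=1/(1-\gamma)$ be the horizon, $d$ the dimension, $A$ the number of actions, $\kappa$ the coverage constant, and $m=\min\{d,\log_2A\}$.

For $A\ge3$ and $\kappa\gtrsim dH$, we construct a linear MDP on which the expected iterate diverges exponentially once the learning rate exceeds $C/(mH^2)$, for every sequence length and every target period. We also show that expected error $\varepsilon$ requires $\Omega(\kappa mH^5/\varepsilon^2)$ samples under every deterministic schedule, one power of $H$ more than in the tabular case. A new upper bound matches both results. The largest stable learning rate is $\Theta(1/(mH^2))$, and the sample complexity with a constant learning rate is $\widetilde\Theta(\kappa(mH^5+dH^3)/\varepsilon^2)$.

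## 1 Introduction

RER stores $L$ consecutive transitions and feeds them to the learner from last to first. The reversal turns the accumulated noise into a martingale (Jain et al., 2021). Agarwal et al. (2022) used this to analyze $Q$-learning with a target network on linear MDPs. Up to logarithms, their learning rate must satisfy
$$\eta\lesssim \frac1L\qquad\text{and}\qquad\eta\lesssim\frac1{H^2(1+C_\Phi^2)},$$
and the leading term of their sample bound is $\kappa(1+C_\Phi^2)H^5/\varepsilon^2$. Here $C_\Phi$ is the entropy integral of the feature set, and $C_\Phi^2$ can be of order $d$ even with three actions. Jiang, Li and Xue (2024) set out to remove the first condition, and state a convergence theorem for all $\eta\in(0,1)$.

In this paper, we show that the real obstacle is the second condition, and we find its correct form.

- Above $\eta=C/(mH^2)$, RER can diverge whatever the sequence length and target period (Theorem 1).
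- No deterministic schedule of learning rates, sequence lengths and target updates avoids $\kappa mH^5/\varepsilon^2$ samples (Theorem 2).
- Below $\eta=c/(mH^2)$, RER with a long enough target period is stable for every $L$, and its sample complexity matches the lower bound (Theorem 3).

The lower bounds come from a loop that is deterministic but shares features with very noisy transitions. The loop inherits their noise, and the maximum over actions turns this noise into a drift.

## 2 Preliminaries

**Markov Decision Process.** We consider a finite MDP with $A\ge2$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[1/2,1)$, so $H\ge2$. Its Bellman operator is $\mathcal T$, with fixed point $Q^*$ and value function $V^*$. We write $\|v\|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable, and $\|\cdot\|_\infty$ for the maximum over states and actions. The letters $c,C$ denote positive universal constants.

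**Divergence of $Q$-learning.** Baird (1995) showed that linear $Q$-learning can diverge. A target network repairs his example. Chen, Clarke and Maguluri (2023) prove this under a condition $\eta\lesssim1/(\kappa H^2)$, and give another example where a target network does not suffice. These examples are unstable even without noise. On a linear MDP with a slow target, the noiseless iteration is a contraction, so a different mechanism is needed.

**Overestimation.** Thrun and Schwartz (1993) observed that maximizing over noisy values creates an upward bias. Li et al. (2024) used this effect to prove that tabular $Q$-learning has horizon dependence $H^4$, for constant and rescaled linear learning rates. Their lower bound is the closest predecessor of ours. Tabular RER also achieves $H^4$ (Agarwal et al., 2022). Wille et al. (2026) study tabular target schedules and give lower bounds for the inner loop. We know of no earlier $H^5$ lower bound for $Q$-learning on linear MDPs.

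### 2.1 Problem Setups for Reverse Experience Replay

**Assumption 1** (Linear MDP; Jin et al., 2020). There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ such that $r(s,a)$ and $P(\cdot\mid s,a)$ are linear functions of $\phi(s,a)$.

**Assumption 2** (Coverage). A fixed behavior policy has a stationary state-action distribution $\mu$ with $\mathbb E_\mu[\phi\phi^\top]\succeq I/\kappa$. In particular, $\kappa\ge d$.

As in the analysis of Jiang et al., the sub-trajectories are independent and stationary. Each is replayed once.

> **Algorithm 1 (RER with a target network).** Set $\theta_0=0$. In epoch $k=0,1,\dots$, put $Q_k=\langle\phi,\theta_k\rangle$, $V_k(s)=\max_aQ_k(s,a)$ and $w=\theta_k$. Repeat the following $N$ times.
>
> 1. Draw a fresh sub-trajectory $(s_1,a_1,\dots,s_L,a_L,s_{L+1})$ with $(s_1,a_1)\sim\mu$.
> 2. For $l=L,\dots,1$, with $\phi_l=\phi(s_l,a_l)$, update
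> $$w\leftarrow w+\eta\big(r(s_l,a_l)+\gamma V_k(s_{l+1})-\langle\phi_l,w\rangle\big)\phi_l .$$
>
> Then set $\theta_{k+1}=w$.

We call $(\eta,L,N)$, with $\eta\in(0,1]$, a *constant schedule*. A *general schedule* may change $\eta\in(0,1]$ at every update, $L$ at every sub-trajectory and $N$ at every epoch, but is fixed before the data are seen. The case $L=N=1$ is ordinary linear $Q$-learning on independent samples. We write $\mathcal F_k$ for the $\sigma$-field generated by the data of epochs $0,\dots,k-1$.

The lower bounds assume
$$d\ge4,\qquad A\ge3,\qquad\kappa\ge2^{16}dH.\tag{1}$$

## 3 Methodology

### 3.1 Motivation

Suppose that the current values have size $v$. A coordinate trained on a transition with a very uncertain outcome fluctuates by about $v\sqrt\eta$. If equally good actions combine $m$ such coordinates with all possible signs, the best-looking action is overvalued by about $v\sqrt{\eta m}$. Discounting removes only $v/H$. This suggests exponential growth when $\sqrt{\eta m}\gg1/H$.

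**Theorem 1** (Divergence). *Under (1), there is an MDP satisfying Assumptions 1 and 2, with a pair $(s,a)$, such that the following holds. For every constant schedule with $C/(mH^2)\le\eta\le1$ and every $k\ge1$,*
$$\mathbb E\,Q_k(s,a)\ \ge\ c\beta\exp(c\beta k/H),\qquad\beta=\min\{1,\eta NL/\kappa\}.$$

*Proof Sketch.* Lemma 2 below shows that the overestimation is at least of order $\sqrt{\eta m}$ times a recent mean value. Inserted into the recursion of Lemma 1, this doubles the running maximum of the mean every $O(H/\beta)$ epochs. Appendix B gives the full proof.

Read as an error bound valid for every confidence level, Theorem 2 of Jiang et al. would give expected error $O(\sqrt k)$ for fixed $(\eta,L,N)$. It therefore cannot hold for all $\eta\in(0,1)$. Their Lemma 6 does restrict $\eta$, but the restriction is absent from the theorem.

### 3.2 The Hard Instance

Index the coordinates by $0,\dots,d-1$. Put
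$$D=\lfloor d/2\rfloor-1\ge d/5,\qquad J=\min\{D,\lfloor\log_2(A-1)\rfloor\}\ge m/5,\qquad\nu=64/\kappa .$$
Define $q$ by $q/(1+q)=(d-1)\nu$. By (1), $q\le1/(512H)$. For a sign vector $\sigma$ of length $\ell\le D$, let
$$g_\sigma=e_1+\ell^{-1/2}\sum_{i=1}^{\ell}\sigma_i(e_{2i}-e_{2i+1}).$$

The MDP $\mathcal M_1$ has states $\mathsf{lo}$ and $\mathsf{hi}$, probes $\mathsf{pr}_1,\dots,\mathsf{pr}_{d-1}$, and witnesses $\mathsf{wit}_\sigma$. Its features are $\phi=f/8$, with $f$ as follows.

| State and action | $f$ | Reward | Next state |
|---|---|---|---|
| $\mathsf{lo}$; or $\mathsf{hi}$ with action *reset* | $e_0$ | 0 | $\mathsf{lo}$ with probability $1-q$, otherwise a uniform probe |
| $\mathsf{pr}_1$ | $e_1$ | 1 | $\mathsf{hi}$ |
| $\mathsf{pr}_j$, $j\ge2$ | $e_j$ | 0 | $\mathsf{lo}$ or $\mathsf{hi}$, equally likely |
| $\mathsf{hi}$ with action $\sigma\in\{\pm1\}^J$ | $g_\sigma$ | 1 | $\mathsf{hi}$ |
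| $\mathsf{wit}_\sigma$, $\sigma\in\{\pm1\}^D$ | $g_\sigma$ | 1 | $\mathsf{hi}$ |

Spare actions at $\mathsf{hi}$ duplicate *reset*. At every other state, all actions are identical. The twin $\mathcal M_0$ is obtained by replacing every $g_\sigma$ with $e_1$. In both MDPs, $Q^*=H$ at every pair with reward 1.

Let $\psi_j$ be the next-state law listed for $e_j$. Since $\psi_{2i}=\psi_{2i+1}$ for $i\ge1$, we have $P=\sum_jf_j\psi_j$ and $r=f_1$. So Assumption 1 holds.

The behavior policy plays one fixed action in each state, namely *reset* at $\mathsf{hi}$. From any state it is at $\mathsf{lo}$ two steps later with probability at least $(1-q)^2$, so mixing is fast. Every observed transition has $f=e_j$ for some $j$, which we call its *type*. A nonzero type is always followed by type 0. Hence type 0 has stationary probability $1/(1+q)\ge1/2$, and each other type has probability $\nu$. This gives Assumption 2.

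For the lower bounds, rescale the parameters so that $Q_k=\langle f,\theta_k\rangle$. Number the updates $t=1,2,\dots$ in order of execution, and put $\alpha_t=\eta_t/64$. An update of type $j$ in epoch $k$, with next state $s_t'$, changes only one coordinate:
$$w(j)\leftarrow(1-\alpha_t)w(j)+\alpha_t\big(\mathbf 1_{j=1}+\gamma V_k(s_t')\big).\tag{2}$$
All coordinates remain nonnegative. With $Z_k^i=\theta_k(2i)-\theta_k(2i+1)$, we have on $\mathcal M_1$
$$V_k(\mathsf{hi})=\max\Big\{\theta_k(0),\ \theta_k(1)+J^{-1/2}\sum_{i\le J}|Z^i_k|\Big\}.\tag{3}$$

### 3.3 Bounding the Overestimation from Below

We track three means:
$$x_k=\mathbb E\theta_k(1),\qquad b_k=\mathbb E\theta_k(0),\qquad z_k=\mathbb EV_k(\mathsf{hi})-x_k\ge0 .$$
Let $I_t^j$ indicate that update $t$ has type $j$. The progress made in epoch $k$ is measured by
$$\rho_k=1-\mathbb E\prod_t(1-\alpha_tI_t^1)\le\min\Big\{1,\nu\sum_t\alpha_t\Big\},\tag{4}$$
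where $t$ ranges over that epoch. Define $\rho_k'$ in the same way with $I_t^0$.

**Lemma 1** (Mean dynamics). *On both MDPs and for every general schedule, $\rho_k'\ge\rho_k/2$, $b_k\le x_k+z_k$, and*
$$x_{k+1}=x_k+\rho_k(1-x_k/H+\gamma z_k),\tag{5}$$
$$b_{k+1}\le(1-\rho_k'/H)\,b_k+q\rho_k'x_k.\tag{6}$$

Let the *window* $W_k$ be the shortest final segment of the updates preceding epoch $k$ for which $\tau:=2\nu\sum_{t\in W_k}\alpha_t\ge1/128$. When it exists, minimality gives $\tau\le1/64$. Let $\bar\alpha_k$ be the average of $\alpha_t$ over $W_k$, and let $k_0$ be the epoch in which $W_k$ begins. By (4),
$$\sum_{k_0<j<k}\rho_j\le\tau/2,\qquad\sum_{k_0\le j<k}\rho_j\le2.\tag{7}$$

**Lemma 2** (Persistent noise). *On $\mathcal M_1$, for every general schedule, every $i\le D$ and every $k$ for which $W_k$ exists,*
$$\mathbb E|Z_k^i|\ge c\sqrt{\bar\alpha_k}\,G_k,\qquad z_k\ge c\sqrt{m\bar\alpha_k}\,G_k,\qquad\text{where } G_k=x_{k_0}-16\max_{k_0\le j<k}b_j .$$

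The difficulty is that the target may change many times inside the window, in response to the noise we want to bound. We handle this by using only the randomness in *which* of the probes $2i$ and $2i+1$ is visited. With respect to these choices, $Z_k^i$ is the end point of a martingale, however the target moves. Both lemmas are proved in Appendix A.

## 4 Sample Complexity of Reverse Experience Replay on Linear MDPs

**Theorem 2** (Lower bound). *Assume (1) and $0<\varepsilon\le cH$. Suppose that a schedule uses $n$ transitions in $K$ epochs and achieves $\mathbb E\|Q_K-Q^*\|_\infty\le\varepsilon$ on both $\mathcal M_0$ and $\mathcal M_1$.*

*(a) For every general schedule, $n\ge c\,\kappa mH^5/\varepsilon^2$. The same holds if $Q_K$ is replaced by any fixed convex combination of $Q_0,\dots,Q_K$.*

*(b) For every constant schedule,*
$$n\ge c\,\frac{\kappa(mH^5+dH^3)}{\varepsilon^2}\,\ln\frac H\varepsilon .$$

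*Sketch of Proof.* On $\mathcal M_0$, forgetting the initialization takes $\Omega(H)$ windows. On $\mathcal M_1$, the overestimation of the last $H$ windows adds up, so a typical one must contain $\Omega(\kappa mH^4/\varepsilon^2)$ samples. Using two MDPs prevents these errors, which have opposite signs, from cancelling. Appendix C gives the full proof.

For the upper bound, consider any MDP satisfying Assumptions 1 and 2 and a constant schedule. List the $M=NL$ transitions $(s_l,a_l,s_l')$ of epoch $k$ from the last replayed to the first replayed. In this list, each sub-trajectory appears in chronological order. Define
$$\Gamma_l=(I-\eta\phi_1\phi_1^\top)\cdots(I-\eta\phi_l\phi_l^\top),\qquad\epsilon_l=\gamma\big(V_k(s_l')-PV_k(s_l,a_l)\big).$$
By Assumption 1, $\mathcal TQ_k=\langle\phi,\bar\theta_k\rangle$ for some $\bar\theta_k$. Unrolling the updates gives the bias and variance decomposition of Agarwal et al.:
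$$\theta_{k+1}-\bar\theta_k=\Gamma_M(\theta_k-\bar\theta_k)+\xi_k,\qquad\xi_k=\eta\sum_{l=1}^M\epsilon_l\Gamma_{l-1}\phi_l.\tag{8}$$

The factor in Theorem 1 of Jiang et al. exceeds one for $L\ge3$, so we prove the contraction we need directly.

**Lemma 3** (Bound on the bias term). *If $2\le p\le1/\eta$ and $\|v\|\le1$, then*
$$\big(\mathbb E\|\Gamma_M^\top v\|^p\big)^{1/p}\le\lambda:=\exp\Big(-\frac{N\min\{\eta L,1/p\}}{32\kappa}\Big).$$

**Lemma 4** (Bound on the variance term). *If $p\ge2$, $\|v\|\le1$ and $X$ is $\mathcal F_k$-measurable, then*
$$\|X+\langle v,\xi_k\rangle\|_p^2\le\|X\|_p^2+4(p-1)\eta\max_s\|V_k(s)\|_p^2 .$$

Two features of Lemma 4 matter. The noise of different epochs adds in squares, and the maximum over states stays outside the expectation.

**Theorem 3** (Upper bound). *Under Assumptions 1 and 2, let $L\ge1$ be arbitrary and suppose that*
$$\eta\le\frac1{256\,mH^2},\qquad N\ge32\kappa\max\Big\{\frac1{\eta L},\,2mH\Big\}\ln(24\kappa H).$$
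*Then for all $k\ge0$,*
$$\mathbb E\|Q_k-Q^*\|_\infty\le C\sqrt d\,He^{-k/(32H)}+C\sqrt\eta\,\big(H^2\sqrt m+H\sqrt d\big).$$

*Sketch of Proof.* Measure the error at each pair in $L^p$ with $p=2H\log_2A$. The maximum over actions then costs a factor $A^{1/p}$, which the discount absorbs. We pass to the maximum over states only in the final epoch. Appendix D gives the full proof.

For $\varepsilon\le H$, choose $\eta=c\varepsilon^2/(mH^4+dH^2)$, any $L\le1/(2mH\eta)$, and the least admissible $N$. Theorem 3 gives expected error at most $\varepsilon$ with
$$n\le C\,\frac{\kappa(mH^5+dH^3)}{\varepsilon^2}\,\ln(\kappa H)\ln\frac{2dH}\varepsilon .$$
This matches Theorem 2(b) up to logarithmic factors that do not involve $A$. When $A\ge2^d$, the worst-case order $\kappa dH^5/\varepsilon^2$ of Agarwal et al. cannot be improved in this model. For bounded $A$, it improves by a factor of order $\min\{d,H^2\}$.

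## 5 Conclusion

On linear MDPs, the learning rate of RER is limited by overestimation, and longer sequences do not move the limit. Under (1), the stability threshold is $\Theta(1/(mH^2))$ and the horizon exponent of the sample complexity is five.

Our results concern expected error, and we do not prove almost sure divergence. The lower bounds leave open $A=2$, coverage $\kappa\ll dH$, data-dependent schedules and reuse of transitions. Theorem 3 is stated for linear MDPs with independent sub-trajectories, whereas Agarwal et al. treat a single trajectory under zero inherent Bellman error.

## Appendix A. Proof of the Overestimation Lemmas

The two external inequalities used in the proofs are stated in Appendix E.

### A.1 Proof of Lemma 1

Unrolling (2) over epoch $k$ gives
$$\theta_{k+1}(j)=\Big(1-\sum_t\omega_t\Big)\theta_k(j)+\sum_t\omega_t\big(\mathbf 1_{j=1}+\gamma V_k(s_t')\big),\qquad\omega_t=\alpha_tI_t^j\prod_{t'>t}(1-\alpha_{t'}I^j_{t'}).$$
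Because replay is reversed, $\omega_t$ depends only on the type of transition $t$, on chronologically earlier transitions of its sub-trajectory, and on other sub-trajectories of the epoch. The Markov property gives
$$\mathbb E[\omega_tV_k(s_t')\mid\mathcal F_k]=\mathbb E[\omega_t]\,\psi_jV_k .$$
Moreover, $\sum_t\mathbb E\omega_t$ equals $\rho_k'$ for $j=0$ and, by symmetry, $\rho_k$ for every $j\ge1$.

Taking $j=1$ gives (5). Since $V_k(\mathsf{lo})\le V_k(\mathsf{hi})$, we get $b_k\le x_k+z_k$, and induction on $k$ gives $\mathbb E\theta_k(j)\le x_k$ for $j\ge2$. Hence $\mathbb E\psi_0V_k\le b_k+qx_k$, and taking $j=0$ gives (6).

Finally, for $j=0$ we have $\mathbb E\omega_t\ge\frac12\alpha_t\prod_{t'>t}(1-\alpha_{t'})$. Summing gives $\rho_k'\ge\frac12\big(1-\prod_t(1-\alpha_t)\big)\ge\rho_k/2$. ∎

### A.2 Proof of Lemma 2

By (3) and $J\ge m/5$, it suffices to prove the bound on $\mathbb E|Z^i_k|$. Write $\mathbb E_0,\mathbb P_0$ for conditioning on $\mathcal F_{k_0}$. Put $y=\theta_{k_0}(1)$ and $\bar\alpha=\bar\alpha_k$. Sums over $t$ run over $W_k$, and $j(t)$ is the epoch of update $t$. Define
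$$\bar b=\frac{\sum_t\alpha_t\,\mathbb E_0\theta_{j(t)}(0)}{\sum_t\alpha_t}.$$
We prove
$$\mathbb E_0|Z_k^i|\ge c\sqrt{\bar\alpha}\,(y-16\bar b).\tag{9}$$
Taking expectations then gives the lemma. We may assume $y>0$.

**Step 1: a martingale.** Let $I_t=I_t^{2i}+I_t^{2i+1}$ and $\varsigma_t=I_t^{2i}-I_t^{2i+1}$. With $w$ the parameter just before update $t$, let
$$Y_t=\gamma V_{j(t)}(s_t')-\tfrac12\big(w(2i)+w(2i+1)\big).$$
By (2), the difference $Z=w(2i)-w(2i+1)$ evolves as $Z\leftarrow(1-\alpha_tI_t/2)Z+\alpha_t\varsigma_tY_t$. Therefore
$$Z_k^i=Z_{\rm start}\prod_t(1-\alpha_tI_t/2)+\sum_th_t\varsigma_tY_t,\qquad h_t=\alpha_tI_t\prod_{t'>t}(1-\alpha_{t'}I_{t'}/2).$$

Condition on all the data except the choice between $\mathsf{pr}_{2i}$ and $\mathsf{pr}_{2i+1}$ at the updates $t\in W_k$ with $I_t=1$. These two probes have equal stationary mass, equal entrance probabilities and equal exit laws. So the corresponding $\varsigma_t$ are independent uniform signs, while $Z_{\rm start}$ and the $h_t$ are fixed.

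When $I_t=1$, the variable $Y_t$ depends only on the signs $\varsigma_{t'}$ with $t'<t$. Indeed, $s_t'\in\{\mathsf{lo},\mathsf{hi}\}$ is fixed, the target comes from earlier epochs, and the two coordinates come from earlier updates of types $2i$ and $2i+1$. Thus $Z_k^i$ is the end point of a martingale. With $S^2=\sum_th_t^2Y_t^2$, Fact 1 gives
$$3\,\mathbb E_0|Z_k^i|\ge u\,\mathbb P_0(S\ge u)\qquad\text{for all }u>0.\tag{10}$$

**Step 2: the increments are often large.** Let $a_j=1-\prod(1-\alpha_tI_t^1)$, with the product over epoch $j$. This variable lies in $[0,1]$, is independent of $\mathcal F_j$, and has mean $\rho_j$. Since $V_j(\mathsf{hi})\ge\theta_j(1)$, we have $\theta_{j+1}(1)\ge(1-a_j/H)\theta_j(1)$. As $H\ge2$, for $k_0\le j<k$,
$$\theta_j(1)\ge\frac y2\Big(1-\frac12\sum_{k_0<j'<j}a_{j'}\Big).$$
Markov's inequality and (7) give
$$\mathbb P_0\big(\theta_j(1)<y/4\big)\le\tau/2,\qquad\mathbb P_0\big(\theta_j(0)>y/8\big)\le8\,\mathbb E_0\theta_j(0)/y .$$
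Outside these two events, $\gamma\big(V_j(\mathsf{hi})-V_j(\mathsf{lo})\big)\ge y/16$.

The states $\mathsf{lo}$ and $\mathsf{hi}$ have the same type and exit law under the behavior policy. Hence, when $I_t=1$, the state $s_t'$ is uniform on these two states, even given all types, all earlier epochs and the outcomes of all other probe visits. If the two possible values of $Y_t$ differ by at least $y/16$, one has absolute value at least $y/32$. Also, $I_t$ has mean $2\nu$ and is independent of $\mathcal F_{j(t)}$. It follows that
$$U:=\sum_t\alpha_tI_t\mathbf 1\{|Y_t|\ge y/32\}\qquad\text{satisfies}\qquad\mathbb E_0U\ge\frac\tau2\Big(1-\frac\tau2-\frac{8\bar b}y\Big).$$

**Step 3: the square function is often large.** Let $X=\sum_t(\alpha_t+\bar\alpha)I_t\ge U$. A given probe is entered with probability at most $q/(d-1)\le2\nu$ from any state. So $\mathbb E_0[I_tI_{t'}]\le2\nu\cdot4\nu$ for $t\ne t'$. Using $\alpha_t+\bar\alpha\le1/32$,
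$$\mathbb E_0[U\mathbf 1_{X>1}]\le\sum_t\alpha_t\mathbb E_0[I_tX]\le\tau\Big(\frac1{32}+4\tau\Big)\le\frac{3\tau}{32}.$$
Let $\mathcal E=\{X\le1,\ U\ge\tau/8\}$. Since $U\le1$ on $\mathcal E$,
$$\mathbb P_0(\mathcal E)\ge\mathbb E_0[U\mathbf 1_{\mathcal E}]\ge\mathbb E_0U-\frac{3\tau}{32}-\frac\tau8\ge\frac\tau4\Big(1-\frac{16\bar b}y\Big).$$
On $\mathcal E$, we have $h_t\ge\alpha_tI_t/2$, and at most $1/\bar\alpha$ of the $h_t$ are nonzero. By Cauchy–Schwarz,
$$S\ge\sqrt{\bar\alpha}\sum_th_t|Y_t|\ge\sqrt{\bar\alpha}\,\frac{yU}{64}\ge\sqrt{\bar\alpha}\,\frac{y\tau}{512}.$$
Inserting this level into (10) and using $\tau\ge1/128$ proves (9). ∎

## Appendix B. Proof of Theorem 1

We use $\mathcal M_1$ and the state $\mathsf{pr}_1$, at which $\mathbb EQ_k=x_k$. For a constant schedule, $\rho_k=\rho$ and $\bar\alpha_k=\eta/64$. There is an integer $n_0$ such that $W_k$ exists and $k_0=k-n_0$ for all $k\ge n_0$. By (7), $n_0\rho\le2$. Put
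$$R=n_0+\lceil H/\rho\rceil\le3H/\rho,\qquad X_k=\max_{j\le k}x_j .$$
Lemma 1 gives
$$b_k\le qHX_k\le X_k/512,\qquad x_{k+1}\ge(1-\rho/H)x_k\ge e^{-2\rho/H}x_k.\tag{11}$$

**Doubling.** Suppose that $k\ge1$ is a record time, meaning $x_k=X_k=:x$. Note that $x\ge x_1=\rho>0$. We claim that $X_{k+R}\ge2x$.

Assume otherwise. Then $x_j<2x$ and $16b_j\le x/16$ for all $j\le k+R$. By (11), $x_j\ge e^{-2}x\ge x/8$ for $k\le j\le k+n_0$.

Now take $j=k+n_0,\dots,k+R-1$ in turn. Inductively $x_{j-n_0}\ge x/8$, so $G_j\ge x/16$. If the constant in $\eta\ge C/(mH^2)$ is large enough, Lemma 2 gives $\gamma z_j\ge4x/H$. Then (5) gives
$$x_{j+1}\ge x_j+2\rho x/H,$$
which also continues the induction. Summing these inequalities yields $x_{k+R}\ge2x$, a contradiction.

**Growth.** Apply the claim at the last record time not exceeding a given $k\ge1$. This shows that $X_{k+R}\ge2X_k$, and that this record time is within $R$ epochs of $k$. By (11),
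$$x_k\ge e^{-6}X_k\ge e^{-6}\rho\,2^{\lfloor(k-1)/R\rfloor}\ge\tfrac12e^{-6}\rho\,2^{\rho k/(3H)}.$$

It remains to show $\rho\ge c\beta$. Keep $n'=\min\{NL,\lfloor\kappa/(2\eta)\rfloor\}$ updates of an epoch, and put $u=n'\eta/\kappa\le1/2$. We have $\mathbb E[\alpha_tI_t^1]=\eta/\kappa$ and $\mathbb E[I_t^1I_{t'}^1]\le2\nu^2$ for $t\ne t'$. Bonferroni's inequality gives $\rho\ge u-u^2\ge u/2\ge c\beta$. ∎

## Appendix C. Proof of Theorem 2

Define
$$\Lambda_k=\sum_{j=k}^{K-1}\rho_j,\qquad\Pi_k=\prod_{j=k}^{K-1}(1-\rho_j/H)\ge e^{-2\Lambda_k/H}.$$
These numbers are the same for both MDPs. Solving (5) gives, for $k\le K$,
$$(x_k-H)\Pi_k=-H\Pi_0+\gamma\sum_{j<k}\rho_jz_j\Pi_{j+1}.\tag{12}$$

**Step 1: separating the two errors.** On $\mathcal M_0$, we claim that $\theta_k(j)\le\theta_k(1)\le H$ for all $j$ and $k$. If this holds at epoch $k$, then $V_k\le\theta_k(1)$ with equality at $\mathsf{hi}$. By (2), coordinate 1 ends the epoch in $[\theta_k(1),H]$, and the others stay at most $\theta_k(1)$. The claim follows by induction, so $z_k=0$ on $\mathcal M_0$.

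On both MDPs, $|x_K-H|\le\varepsilon$. From now on, $x_k,b_k,z_k$ refer to $\mathcal M_1$. Applying (12) at $k=K$ to each MDP gives
$$H\Pi_0\le\varepsilon,\qquad\gamma\sum_{k<K}\rho_kz_k\Pi_{k+1}\le2\varepsilon.\tag{13}$$
Take $\varepsilon/H$ below a small universal constant. Then
$$\Lambda_0\ge\tfrac H2\ln(H/\varepsilon)\ge17H.\tag{14}$$
Whenever $\Lambda_k\le16H$, we have $\Pi_k\ge e^{-32}$. So (12) and (13) give $|x_k-H|\le H/2$ for these $k$, and
$$\sum_{k<K:\ \Lambda_k\le16H}\rho_kz_k\le C\varepsilon.\tag{15}$$

**Step 2: the low state has small value near the end.** Since $\rho_k\le1$, the epochs with $15H<\Lambda_k\le16H$ have total weight $\sum\rho_k\ge H-1\ge H/2$. By (15), one of them, say $k_1$, has $z_{k_1}\le H$. Hence $b_{k_1}\le x_{k_1}+z_{k_1}\le3H$.

Iterate (6) from $k_1$, using $x_k\le2H$ and $\rho_k'\ge\rho_k/2$. Whenever $\Lambda_k\le3H$,
$$b_k\le2qH^2+3He^{-(\Lambda_{k_1}-\Lambda_k)/(2H)}\le\frac H{256}+3e^{-6}H\le\frac H{64}.$$
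Now let $k\le K$ satisfy $\Lambda_k\le2H$. The window $W_k$ exists by (4) and (14), and $\Lambda_{k_0}\le2H+2\le3H$ by (7). Thus $G_k\ge H/4$, and Lemma 2 gives
$$\mathbb E|Z_k^i|\ge cH\sqrt{\bar\alpha_k},\qquad z_k\ge cH\sqrt{m\bar\alpha_k}.\tag{16}$$
The set $\mathcal K=\{k<K:\Lambda_k\le2H\}$ has total weight at least $2H-1\ge H$.

**Step 3: general schedules.** By the definition of the window, $\bar\alpha_k\ge c\kappa/|W_k|$.

Fix an update $t$, and let $k'$ be the largest $k\in\mathcal K$ with $t\in W_k$, if there is one. Every other such epoch $k$ lies entirely inside $W_{k'}$. By (4), all these epochs, including $k'$, have total weight at most 2. Summing over $t$ gives $\sum_{k\in\mathcal K}\rho_k|W_k|\le2n$.

By (15), (16) and Jensen's inequality for $u\mapsto u^{-1/2}$,
$$C\varepsilon\ge cH\sqrt{m\kappa}\sum_{k\in\mathcal K}\frac{\rho_k}{\sqrt{|W_k|}}\ge cH\sqrt{m\kappa}\,\frac{H^{3/2}}{\sqrt{2n}}.$$
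This proves (a) for the last iterate.

For an averaged output, regard the two left-hand sides of (13) as nonnegative functions of the stopping epoch. Their averages are at most $\varepsilon$ and $2\varepsilon$. So at some epoch $K'\le K$ both are at most $3\varepsilon$. The argument above used only (13), and applies at $K'$ with $3\varepsilon$ in place of $\varepsilon$.

**Step 4: constant schedules.** Now $\bar\alpha_k=\eta/64$, so (15) and (16) give $\varepsilon\ge cH^2\sqrt{m\eta}$. Since $Q^*=H$ at every witness, maximizing over $\sigma$ gives
$$\|Q_K-Q^*\|_\infty\ge D^{-1/2}\sum_{i\le D}|Z_K^i|.$$
By (16) at $k=K$, this yields $\varepsilon\ge cH\sqrt{d\eta}$. Together, these bounds give $\eta\le C\varepsilon^2/(mH^4+dH^2)$. On the other hand, (4) and (14) give $n\eta/\kappa\ge\Lambda_0\ge\frac H2\ln(H/\varepsilon)$. This proves (b). ∎

## Appendix D. Proof of the Upper Bound

For a vector $v$, put $v_l=\Gamma_l^\top v=(I-\eta\phi_l\phi_l^\top)v_{l-1}$ and $g_l=\phi_l^\top v_{l-1}$. We use the telescoping estimate that also underlies the variance bound of Agarwal et al.:
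$$\|v_{l-1}\|^2-\|v_l\|^2=\eta(2-\eta\|\phi_l\|^2)g_l^2\ge\eta g_l^2.\tag{17}$$

### D.1 Proof of Lemma 3

By homogeneity, take $\|v\|=1$. Let $\ell=\min\{L,\lfloor1/(p\eta)\rfloor\}$. Since $\phi_l^\top v=g_l+\eta\sum_{j<l}g_j\phi_l^\top\phi_j$,
$$\sum_{l\le\ell}(\phi_l^\top v)^2\le(1+\eta\ell)^2\sum_{l\le\ell}g_l^2\le4\sum_{l\le\ell}g_l^2 .$$
Put $u=\frac{p\eta}8\sum_{l\le\ell}(\phi_l^\top v)^2\le1/8$. By (17), $\|v_L\|^p\le e^{-u}\le1-u/2$. Assumption 2 then gives $\mathbb E\|v_L\|^p\le1-p\eta\ell/(16\kappa)$. Iterate over the $N$ independent sub-trajectories and use $\eta\ell\ge\frac12\min\{\eta L,1/p\}$. ∎

### D.2 Proof of Lemma 4

Put $h_l=\eta g_l$. Then $\langle v,\xi_k\rangle=\sum_lh_l\epsilon_l$, and (17) gives $\sum_lh_l^2\le\eta$ surely.

Let $\mathcal G_l$ be generated by the first $l$ listed transitions and, if $l<M$, by the pair $(s_{l+1},a_{l+1})$. These $\sigma$-fields are independent of $\mathcal F_k$. Define
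$$S_l=X+\sum_{j\le l}h_j\epsilon_j,\qquad R_l=\big(\mathbb E[|S_l|^p\mid\mathcal G_l]\big)^{2/p},\qquad B=2\max_s\|V_k(s)\|_p .$$

Conditionally on $\mathcal G_{l-1}$, the coefficient $h_l$ is constant, and $\epsilon_l$ has $L^p$ norm at most $B$ by independence. Moreover, $S_{l-1}$ is measurable with respect to $\mathcal F_k\vee\mathcal G_{l-1}$, and $\epsilon_l$ has mean zero given this $\sigma$-field. Fact 2, applied conditionally on $\mathcal G_{l-1}$, gives
$$\big(\mathbb E[R_l^{p/2}\mid\mathcal G_{l-1}]\big)^{2/p}\le R_{l-1}+(p-1)B^2h_l^2 .$$

Let $T_l=R_l+(p-1)B^2\big(\eta-\sum_{j\le l}h_j^2\big)$. The added term is nonnegative and $\mathcal G_{l-1}$-measurable. By Minkowski's inequality in $L^{p/2}$, the sequence $T_l^{p/2}$ is a supermartingale. Therefore
$$\mathbb E|S_M|^p\le\mathbb ET_M^{p/2}\le\big(\|X\|_p^2+(p-1)B^2\eta\big)^{p/2}.\qquad∎$$

### D.3 Proof of Theorem 3

Set $p=2mH\ge4$. The hypotheses give $p\eta\le1/(128H)$ and $\lambda\le1/(24\kappa H)$. Lemma 3, applied to the basis vectors, gives $\mathbb E\|\Gamma_M\|_{\rm op}\le\lambda\sqrt d$. From Assumption 2 and (8),
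$$\|\theta_k-\bar\theta_k\|^2\le\kappa\,\mathbb E_\mu(Q_k-\mathcal TQ_k)^2,\tag{18}$$
$$\|Q_{k+1}-Q^*\|_\infty\le\gamma\|P(V_k-V^*)\|_\infty+\|\xi_k\|+\|\Gamma_M(\theta_k-\bar\theta_k)\|.\tag{19}$$

**Case $m=d$.** This case follows the argument of Agarwal et al. Let $U_k=\mathbb E\|Q_k-Q^*\|_\infty$. Conditionally on $\mathcal F_k$, apply Lemma 4 with exponent 2 and $X=0$ to each basis vector. This gives $\mathbb E\|\xi_k\|\le2\sqrt{d\eta}\,(H+U_k)$. By (18), (19) and $d\le\kappa$,
$$U_{k+1}\le\big(\gamma+2\sqrt{d\eta}+2\kappa\lambda\big)U_k+2H\sqrt{d\eta}\le\Big(1-\frac1{2H}\Big)U_k+2H\sqrt{d\eta}.$$
Since $U_0\le H$, the theorem follows.

**Case $m=\log_2A$.** Let $u_k=\max_{s,a}\|(Q_k-Q^*)(s,a)\|_p$. Bounding a maximum of $p$-th powers by their sum gives
$$\|V_k(s)-V^*(s)\|_p\le A^{1/p}u_k=2^{1/(2H)}u_k\le2u_k .$$
Hence $X=(\mathcal TQ_k-Q^*)(s,a)$ satisfies
$$\|X\|_p^2\le\gamma^22^{1/H}u_k^2\le\Big(1-\frac1{2H}\Big)u_k^2 .$$
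By (18) and Minkowski's inequality, $\|\theta_k-\bar\theta_k\|$ has $L^p$ norm at most $2\sqrt\kappa\,u_k$. It is independent of $\Gamma_M$. Applying Lemmas 3 and 4 to (8) with $v=\phi(s,a)$ gives
$$u_{k+1}\le\Big[\Big(1-\frac1{2H}\Big)u_k^2+4p\eta(H+2u_k)^2\Big]^{1/2}+2\lambda\sqrt\kappa\,u_k .$$
The bracket is at most $(1-\frac1{4H})u_k^2+8p\eta H^2$. Squaring with $(x+y)^2\le(1+\frac1{8H})x^2+9Hy^2$, we obtain
$$u_{k+1}^2\le\Big(1-\frac1{16H}\Big)u_k^2+9p\eta H^2 .$$
Therefore
$$u_k\le He^{-k/(32H)}+17H^2\sqrt{m\eta}\le3H.\tag{20}$$

We now bound the three terms of (19) in expectation. The third is at most $2\lambda\sqrt{d\kappa}\,u_k\le u_k$. By Lemma 4 with exponent 2, the second is at most $2\sqrt{d\eta}\,(H+2u_k)\le14H\sqrt{d\eta}$.

For the first, the rows of $P$ span a space of dimension at most $d$. Choose among them a basis $P_1,P_2,\dots$ of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. So $P(\cdot\mid s,a)\le\sum_iP_i$ entrywise. By Jensen's inequality,
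$$\mathbb E\|P(V_k-V^*)\|_\infty\le\Big(\sum_i\mathbb E\,P_i|V_k-V^*|^p\Big)^{1/p}\le2d^{1/p}u_k .$$

Finally, $d^{1/p}H\sqrt m\le eH\sqrt m+4\sqrt d$. This is clear if $p\ge\ln d$. Otherwise $H\sqrt m\le p<\ln d\le4d^{1/4}$ and $d^{1/p}\le d^{1/4}$. Substituting (20) into the three bounds proves the theorem. ∎

## Appendix E. Cited Inequalities

**Fact 1** (Burkholder, 1973, Theorem 3.1). For a real martingale $M_0,\dots,M_n$ and $u>0$,
$$u\,\mathbb P\Big(M_0^2+\sum_{t=1}^n(M_t-M_{t-1})^2\ge u^2\Big)\le3\,\mathbb E|M_n|.$$

**Fact 2** (Rio, 2009, Proposition 2.1). If $p\ge2$, $X,Y\in L^p$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .$$
Huang et al. (2022) iterate the matrix form of this inequality to control random products, and our recursion over epochs is in the same spirit.
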